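# Client Drift Reveals the Signs Hidden in Federated Second Moments: Statistical and Computational Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated adaptive optimizers exchange second moments, which are built from entrywise squares of gradients. Squaring appears to erase the direction of the gradient, and client drift appears only to corrupt what remains. We show that the drift restores the direction. Suppose that $M$ clients share an $n\times n$ gradient, possibly of full rank. Before squaring, each client adds noise and an unknown Gaussian drift made of $s$ rank-one terms. For at least polylogarithmically many clients, and up to logarithmic factors, the signs of the shared gradient can be recovered modulo row and column flips exactly when $s\lesssim n\sqrt M$. A spectral method, `DriftSign`, recovers them in polynomial time when $s\lesssim\sqrt{nM}$. Beyond that point, low-degree polynomials fail.

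## 1 Introduction

Large models are usually fine-tuned with adaptive optimizers. In federated learning, the optimizer states of different clients move apart, and a server that synchronizes them must decide what they have in common. FedGaLore (Peng et al., 2026) collects the clients' second moments and extracts a shared component with the spectral method AJIVE. Its Appendix F tests this step on the model

$$\text{client second moment}=(\text{shared gradient}+\text{low-rank drift}+\text{noise})^{\odot2}.$$

The target there is the square of the shared gradient, and the drift is something to filter out.

We ask whether these squares also determine the *signs* of the shared gradient. Without drift they do not: the noise is symmetric, so every sign pattern gives the same distribution of data. With drift, the square contains the product of the shared gradient with a low-rank matrix. The server knows none of these low-rank matrices, but all of them are multiplied by the same hidden signs.

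We analyze this effect through products over the four corners of a rectangle of entries. For $M$ clients, $n\times n$ matrices and drift rank $s$, there are two thresholds, each determined up to logarithmic factors.

**(1) Statistical threshold, $s\approx n\sqrt M$.** Below it, almost all signs can be recovered up to row and column flips. Above it, no estimator has non-vanishing overlap with them.

**(2) Computational threshold, $s\approx\sqrt{nM}$.** Below it, recovery takes polynomial time. Above it, polynomials of polylogarithmic degree fail.

Equivalently, when $s\ge n$, about $s^2/n^2$ clients supply enough information, while low-degree methods need about $s^2/n$.

To reach the second threshold we propose `DriftSign`, which computes one eigenvector for each column. It makes no assumption on the rank or the sign pattern of the shared gradient, and it tolerates noise as strong as the drift. With enough clients it works even when every drift has full rank.

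## 2 Related Works

JIVE (Lock et al., 2013) and AJIVE (Feng et al., 2018) split several data matrices into joint and individual low-rank parts. Yang and Ma (2025) analyze how well AJIVE estimates the joint subspace. In these works the observations are linear in the shared signal. Peng et al. (2026) apply AJIVE to squared observations and support it by simulation. They do not consider signs.

The closest work on signs is that of Gillis et al. (2026), who study how to sign a single nonnegative matrix so that it has rank $r$. They prove strong NP-hardness and give an algorithm for generic noiseless inputs whose cost is exponential in $r^3$. Chen et al. (2023) learn smoothed polynomial transformations of a Gaussian vector whose dimension is much smaller than the output dimension. Our observations are also polynomials of Gaussians, but the latent dimension exceeds the output dimension. Holographic phase retrieval adds a *known* reference to the signal before taking magnitudes (Barmherzig et al., 2019). Here the drifts act as unknown references. Table 1 compares the settings.

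**Table 1: Recovery from entrywise squares.**

| Work | Observations | Target | Guarantee |
|---|---|---|---|
| Peng et al. (2026) | many, noisy | square of a low-rank matrix | simulation |
| Gillis et al. (2026) | one, noiseless | signs of a generic rank-$r$ matrix | time $2^{O(r^3)}n^2$ |
| This paper | many, noisy | signs of a matrix of any rank | both thresholds, up to logarithms |

Several of our techniques are borrowed. The low-degree bound starts from the cumulant inequality of Schramm and Wein (2022). Organizing an expansion by surfaces is classical in gauge theory (Wegner, 1971; 't Hooft, 1974). The algorithm uses tensor unfolding (Richard and Montanari, 2014) and diagonal deletion (Florescu and Perkins, 2016). Li and Woodruff (2021) and Brennan et al. (2021) determine when a product of Gaussian matrices is close to Gaussian in total variation. We need an entropy bound that also holds when it is not close, and we obtain it by the truncated second-moment method.

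## 3 Preliminaries

**Notation.** We write $\odot$ for entrywise products and powers, and $\|\cdot\|$ for the Euclidean or spectral norm. The matrix $\operatorname{off}(X)$ is $X$ with its diagonal set to zero. An event holds *with high probability* (w.h.p.) if its probability is $1-n^{-\omega(1)}$. We write $X\prec Y$, or $Y\succ X$, if $X\le Y\log^{O(1)}n$ w.h.p.

**Problem Setup.** Let $G\in\mathbb R^{n\times n}$ be the shared gradient, and write $G=S\odot|G|$ with $S\in\{\pm1\}^{n\times n}$. The server observes

$$V_k=(G+\tau L_k+\sigma\Xi_k)^{\odot2},\qquad L_k=s^{-1/2}A_kB_k^\top,\qquad k=1,\dots,M. \tag{1}$$

All entries of $A_k,B_k\in\mathbb R^{n\times s}$ and $\Xi_k\in\mathbb R^{n\times n}$ are independent standard Gaussians. We call $s$ the drift rank, although $s>n$ is allowed.

The constants $\tau,\sigma>0$ are fixed, and $M,s\le n^\gamma$ for a fixed $\gamma$. The server knows $s,\tau,\sigma$. Constants $c,C$ depend only on $\tau,\sigma,\gamma$, and limits are taken as $n\to\infty$.

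The magnitudes of $G$ are easy to estimate, since each entry of $M^{-1}\sum_kV_k$ has mean $G_{ij}^2+\tau^2+\sigma^2$. Negating a row or a column of $G$ leaves the law of (1) unchanged, so we measure sign recovery modulo these flips.

**Definition 3.1 (Overlap).** For $\hat S\in\{\pm1\}^{n\times n}$, let

$$\operatorname{ov}(\hat S)=\frac1{n^2}\max_{u,v\in\{\pm1\}^n}\sum_{i,j}u_iv_j\hat S_{ij}S_{ij}.$$

**Definition 3.2 (Rectangle).** A rectangle is a tuple $\square=(i,i',j,j')$ with $i\ne i'$ and $j\ne j'$. For a matrix $X$, put $X^\square=X_{ij}X_{ij'}X_{i'j}X_{i'j'}$.

**Assumptions.** The upper bounds hold for every deterministic $G$ that satisfies the first assumption below. The lower bounds use the second.

**Assumption 3.3 (Non-degenerate magnitudes).** All entries satisfy $|G_{ij}|\le\log n$. Call an entry *small* if $|G_{ij}|<1/\log n$. Each row and each column has at most $\eta n$ small entries, where $\eta=\eta_n\to0$.

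**Assumption 3.4 (Random signs).** The matrix $|G|$ is fixed and known, and $S$ is uniformly random.

Assumption 3.3 restricts only magnitudes, while Assumption 3.4 allows any magnitudes. The upper and lower bounds therefore apply to a common problem, for example when $G$ is a uniformly random sign matrix.

## 4 A Rectangle Lens for Federated Second Moments

**Why rectangles?** The products $S^\square$ are invariant under row and column flips, and they determine $S$ up to such flips.

Suppose we have a guess for every $S^\square$, and the expected fraction of wrong guesses is $\delta$. Choose $(i_0,j_0)$ uniformly at random, and let $\hat S_{ij}$ be the guess for $(i_0,i,j_0,j)$. Fill row $i_0$ and column $j_0$ arbitrarily. We call this *anchoring*. Taking $u_i=S_{ij_0}$ and $v_j=S_{i_0j}S_{i_0j_0}$ in Definition 3.1 gives

$$\mathbb E\operatorname{ov}(\hat S)\ge1-2\delta-4/n. \tag{2}$$

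Conversely, for any $\hat S$ and $X=\hat S\odot S$,

$$\operatorname{ov}(\hat S)^4\le n^{-4}\|X\|^4\le n^{-4}\operatorname{tr}\big[(XX^\top)^2\big]\le n^{-4}\sum_\square\hat S^\square S^\square+2/n. \tag{3}$$

Non-vanishing overlap therefore requires non-vanishing correlation with some $S^\square$.

To expose these products, we pair the clients. For $M\ge4$, put

$$m=\lfloor M/4\rfloor,\qquad Y^p=V_{2p-1}-V_{2p}\quad(1\le p\le2m).$$

**Lemma 4.1 (Rectangle moment).** For fixed $G$ and every rectangle,

$$\mathbb E\,(Y^p)^\square=a\,G^\square+b,\qquad a=32\tau^4/s,$$

where $0\le b\le C/s^2$ and $b$ depends only on $s$ and $\tau$.

Each rectangle thus gives a measurement with squared signal-to-noise ratio about $M/s^2$. Heuristically, each entry lies in about $n^2$ rectangles, which suggests that recovery is possible when $n^2M/s^2\gg1$.

### 4.1 Statistical Threshold

The first theorem confirms this prediction.

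**Theorem 4.2 (Statistical threshold).** There is a constant $C$ such that the following hold.

(i) Under Assumption 3.4, every estimator satisfies

$$\mathbb E\operatorname{ov}(\hat S)\le C\Big(\frac{n\sqrt M}{s}+\frac1{\sqrt n}\Big).$$

(ii) If $M\ge\log^Cn$ and $s\le n\sqrt M/\log^Cn$, some estimator satisfies $\mathbb E\operatorname{ov}(\hat S)\to1$, uniformly over all $G$ obeying Assumption 3.3.

The proof is in Appendix A.2. The estimator in (ii) searches over all sign patterns of a large submatrix and is not efficient.

### 4.2 Computational Threshold

View the rows and columns as the vertices of the complete bipartite graph $K_{n,n}$, and the entries as its edges. A rectangle is then a closed walk of length four. Call a family of closed walks *linked* if it cannot be split into two nonempty groups that have no edge in common.

**Lemma 4.3 (Vertex count).** Consider a linked family of closed walks in $K_{n,n}$, of lengths $2l_1,\dots,2l_q$. If every edge is traversed an even number of times in total, then the walks visit at most $2+\sum_i(l_i-1)$ vertices.

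In particular, each additional rectangle pays for at most one additional row or column. Low-degree polynomials can therefore gain only a factor $n$ for each factor $M/s^2$.

**Theorem 4.4 (Low-degree barrier).** There is a constant $C$ such that the following holds under Assumption 3.4. Let $D\ge1$, and suppose that $\epsilon:=CD^6\sqrt M/s\le1$. For every rectangle and every polynomial $f$ of degree at most $D$ in the entries of $V_1,\dots,V_M$,

$$\big|\mathbb E[f\,S^\square]\big|\le\epsilon\,e^{n\epsilon^2}\,(\mathbb Ef^2)^{1/2}.$$

In particular, the correlation is at most $e/\sqrt n$ when $s\ge CD^6\sqrt{nM}$.

Both statements are proved in Appendix A.3. For $s\ge n^\delta\sqrt{nM}$, the theorem excludes all degrees up to $cn^{\delta/6}$. It is a statement about polynomials, and only evidence about general algorithms. See Chen and Li (2026) for limits of such evidence.

## 5 The Proposed `DriftSign` Method

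`DriftSign` compares each column $j$ with column 1. It estimates the signs of the vector $\zeta_i=G_{i1}G_{ij}$, up to one global sign. This gives column $j$ of $S$, up to a column flip and to row flips that are the same for every $j$.

**Direct features.** Given the matrices $B_k$, the array $(Y^p_{i1}Y^p_{ij})_{i,p}$ is approximately a rank-one signal plus noise, and its left factor is $\zeta$. Each row has squared signal-to-noise ratio about $m/s$. These features suffice when $s>n$, because $s\ll\sqrt{nm}$ then forces $m\gg s$.

**Why lifted features.** When $s\le n$, the number of clients may be far below $s$. A row of direct features is then too weak to determine its sign. We instead pass from column 1 to column $j$ through every intermediate column $h$, using different clients for the two steps. The entry $G_{ih}$ appears twice, so its unknown sign cancels.

**Algorithm 1: `DriftSign`**

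1. Form $Y^1,\dots,Y^{2m}$.
2. If $s\le m^{1/3}$, guess each $S^\square$ by the sign of $m^{-1}\sum_{p\le m}(Y^p)^\square-b$, and return the anchored estimate.
3. Otherwise set $\hat S_{i1}=1$ for all $i$. For each $j\ne1$:
   - If $s>n$, let $\Psi$ have rows $\Psi_i=(Y^p_{i1}Y^p_{ij})_{p\le m}$.
   - If $s\le n$, let $\Psi$ have rows $\Psi_i=(Y^p_{i1}Y^p_{ih}\,Y^q_{ih}Y^q_{ij})_{p\le m<q\le2m,\ h\notin\{1,j\}}$.
   - Let $\hat v$ be a unit eigenvector for the largest eigenvalue of $\operatorname{off}(\Psi\Psi^\top)$, and set $\hat S_{ij}=\operatorname{sign}\hat v_i$.
4. Return $\hat S$.

**Theorem 5.1 (Polynomial-time recovery).** There is a constant $C$ such that, if $M\ge\log^Cn$ and $s\le\sqrt{nM}/\log^Cn$, then `DriftSign` satisfies $\mathbb E\operatorname{ov}(\hat S)\to1$, uniformly over all $G$ obeying Assumption 3.3.

The proof is in Appendix A.4.

**Computation and communication.** In an inner product of lifted features, the sums over $p$ and $q$ factor for each $h$. The method therefore uses $O(Mn^4)$ arithmetic operations and $n$ eigenvector computations of size $n$. Clients send nothing beyond $V_k$.

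## 6 Conclusions and Future Work

In the model used to validate spectral second-moment synchronization, client drift makes the signs of the shared gradient observable. The statistical threshold is $s\approx n\sqrt M$. A spectral algorithm and a low-degree lower bound meet at $s\approx\sqrt{nM}$.

We have not determined the logarithmic factors, or the best overlap for a bounded number of clients. The lower bounds concern unstructured signs, and prior knowledge that $G$ has very low rank could make the problem easier. Model (1) also omits the moving averages and projections of a deployed optimizer, and we report no experiments. Extending the thresholds to those settings is open.

## Impact Statement

Individually transmitted second moments should not be assumed to conceal gradient signs. Our results concern an idealized model and do not demonstrate an attack on a deployed system.

## A Proofs

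### A.1 Standard tools and the proof of Lemma 4.1

The exponents hidden in $\prec$ never depend on the constant $C$ in the theorem being proved, which is chosen last. All bounds are uniform in their indices, so polynomially many of them hold simultaneously w.h.p. We use three standard facts.

- **(F1) Hypercontractivity** (Janson, 1997). For polynomials $f,g$ of bounded degree in independent Gaussians, $\mathbb E[f^2g^2]\le C\,\mathbb Ef^2\,\mathbb Eg^2$. If $f$ is vector-valued, then $\|f\|^2\prec\mathbb E\|f\|^2$.
- **(F2) Gaussian concentration** (Vershynin, 2018). A $K$-Lipschitz function of a standard Gaussian vector is within $Kt$ of its mean, except with probability $2e^{-t^2/2}$. With the same exceptional probability, all singular values of a standard Gaussian $n_1\times n_2$ matrix with $n_1\ge n_2$ are within $\sqrt{n_2}+t$ of $\sqrt{n_1}$.
- **(F3) Matrix Chernoff** (Tropp, 2012). If $X$ is a sum of independent positive semidefinite matrices of dimension $n^{O(1)}$, each of norm at most $K$, then $\|X\|\prec\|\mathbb EX\|+K$.

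Condition on $B=(B_k)_k$. The rows of $\tau L_k+\sigma\Xi_k$ are then independent centered Gaussian vectors with covariance

$$\Sigma_k=\tau^2B_kB_k^\top/s+\sigma^2I.$$

Let $g$ and $y^p$ denote row $i$ of $G$ and of $Y^p$. Write $\Sigma=\Sigma_{2p-1}$, $\Sigma'=\Sigma_{2p}$ and $\mu_h=\Sigma_{hh}-\Sigma'_{hh}$. The Gaussian moment formula gives

$$\Gamma^p:=\mathbb E[y^p(y^p)^\top\mid B]=(gg^\top)\odot P^p+Q^p, \tag{4}$$

where

$$P^p=4(\Sigma+\Sigma'),\qquad Q^p=2\Sigma^{\odot2}+2\Sigma'^{\odot2}+\mu\mu^\top.$$

By (F1), for $h\ne h'$,

$$\Sigma_{hh}\prec1,\qquad|\mu_h|\prec s^{-1/2},\qquad|P^p_{hh'}|\prec s^{-1/2},\qquad|Q^p_{hh'}|\prec s^{-1}. \tag{5}$$

*Proof of Lemma 4.1.* Put $P=P^p_{jj'}$ and $Q=Q^p_{jj'}$. Distinct rows are independent given $B$, so

$$\mathbb E(Y^p)^\square=\mathbb E\big[(G_{ij}G_{ij'}P+Q)(G_{i'j}G_{i'j'}P+Q)\big].$$

Negating row $j$ of both $B_{2p-1}$ and $B_{2p}$ negates $P$ and preserves $Q$. Hence $\mathbb E[PQ]=0$. Finally, $\mathbb EP^2=32\tau^4/s$ and $b:=\mathbb EQ^2\le C/s^2$. ∎

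### A.2 Proof of Theorem 4.2

#### Part (i): impossibility

We may assume $s\ge256n$, since otherwise the bound is trivial. Let $\mathbb P$ be the law of $L_1$, and let $\mathbb Q$ be the law of a standard Gaussian $n\times n$ matrix.

**Step 1: the entropy of one drift.** We claim that

$$\operatorname{KL}(\mathbb P\|\mathbb Q)\le Cn^4/s^2+Ce^{-cn}. \tag{6}$$

Given $B_1$, the rows of $L_1$ are independent $N(0,I+\Delta)$ vectors, where $\Delta=B_1B_1^\top/s-I$. Put $\delta=8\sqrt{n/s}\le1/2$ and $\mathcal E=\{\|\Delta\|\le\delta\}$. By (F2), $\Pr(\mathcal E^c)\le2e^{-n/2}$.

Let $\mathbb P_{\mathcal E}$ be the law of $L_1$ given $\mathcal E$. Convexity of relative entropy gives

$$\operatorname{KL}(\mathbb P\|\mathbb Q)\le\operatorname{KL}(\mathbb P_{\mathcal E}\|\mathbb Q)+\tfrac n2\,\mathbb E\big[\mathbf 1_{\mathcal E^c}(\operatorname{tr}\Delta-\log\det(I+\Delta))\big].$$

The determinant is distributed as a product of independent variables $\chi^2_{s-i}/s$, $0\le i<n$. Hence $\operatorname{tr}\Delta-\log\det(I+\Delta)$ has $L^2$ norm $O(n)$. By Cauchy–Schwarz, the last term is at most $Ce^{-cn}$.

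Let $\Delta'$ be an independent copy of $\Delta$, with corresponding event $\mathcal E'$. Gaussian integration gives

$$1+\chi^2(\mathbb P_{\mathcal E}\|\mathbb Q)=\Pr(\mathcal E)^{-2}\,\mathbb E\big[\mathbf 1_{\mathcal E\cap\mathcal E'}\det(I-\Delta\Delta')^{-n/2}\big].$$

On $\mathcal E\cap\mathcal E'$, the power series of the logarithm shows that

$$-\log\det(I-\Delta\Delta')\le\operatorname{tr}(\Delta\Delta')+n\delta^4.$$

After applying this bound, drop the indicator of $\mathcal E'$. For fixed $\Delta$ with $\|\Delta\|\le\delta$,

$$\mathbb E_{\Delta'}e^{\frac n2\operatorname{tr}(\Delta\Delta')}=e^{-\frac n2\operatorname{tr}\Delta}\det(I-n\Delta/s)^{-s/2}\le e^{n^3\delta^2/(2s)}.$$

Here we used $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. Thus $1+\chi^2\le\Pr(\mathcal E)^{-2}e^{Cn^4/s^2}$. Since $\operatorname{KL}\le\log(1+\chi^2)$, this proves (6).

**Step 2: from entropy to overlap.** If the drifts had law $\mathbb Q$, the law of the data would not depend on $S$. By data processing and (6), the mutual information $\mathcal I$ between $S$ and $\hat S$ satisfies

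$$\mathcal I\le CMn^4/s^2+CMe^{-cn}.$$

If $S$ and $\hat S$ were independent, then $n^2\operatorname{ov}(\hat S)$ would be a maximum of $4^n$ sums of $n^2$ independent signs. Its log moment generating function at $t>0$ would be at most $n\log4+t^2n^2/2$. The Donsker–Varadhan inequality therefore gives, under the true law,

$$tn^2\,\mathbb E\operatorname{ov}(\hat S)\le\mathcal I+n\log4+t^2n^2/2.$$

Optimizing over $t$ gives $\mathbb E\operatorname{ov}(\hat S)\le\sqrt{2(\mathcal I+n\log4)}/n$. Since $M\le n^\gamma$, part (i) follows. ∎

#### Part (ii): exhaustive search

For large $C$, the case $s\le\sqrt n$ follows from Theorem 5.1, whose proof does not use this section. Assume $s>\sqrt n$, and put $d=\min(n,s)$. Fix a $d\times d$ submatrix, which we call a *block*. In Steps 1–3, all matrices are restricted to this block.

**Step 1: a Lipschitz version of the data.** The matrix $Y=Y^p$ is a function of a standard Gaussian vector $\omega$, consisting of four $d\times s$ factors and two noise blocks. Let $\Omega$ be the set where

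- each of the four factors has spectral norm at most $3\sqrt s$, and
- all entries of the two matrices $\tau L_k+\sigma\Xi_k$ have modulus at most $\log^2n$.

Then $\omega\in\Omega$ w.h.p., by (F2) and the subexponential tails of the entries.

For two points of $\Omega$,

$$s^{-1/2}\|AB^\top-\tilde A\tilde B^\top\|_F\le3\|A-\tilde A\|_F+3\|B-\tilde B\|_F.$$

Hence $\omega\mapsto Y$ is $K$-Lipschitz on $\Omega$ in Frobenius norm, with $K=O(\log^2n)$. By Kirszbraun's theorem it has a $K$-Lipschitz extension $\tilde Y$ to the whole space.

The origin lies in $\Omega$ and $Y(0)=0$, so $\|\tilde Y\|_F\le K\|\omega\|$. Thus $Y$ and $\tilde Y$ agree w.h.p., and their moments of any fixed order are polynomially bounded. Since $\mathbb EY=0$, we get $\|\mathbb E\tilde Y\|_F=o(1)$.

For a fixed sign matrix $T$ and unit vectors $u,v$, the function $u^\top(T\odot\tilde Y)v$ is $K$-Lipschitz. Apply (F2) on $1/4$-nets of the two spheres. This gives a number $R=O(K\sqrt d)$, independent of $T$ and $G$, such that

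$$\Pr(\|T\odot\tilde Y\|>R)\le e^{-d}. \tag{7}$$

**Step 2: a clipped rectangle count.** Define

$$q(X)=\sum_\square X^\square=\operatorname{tr}\big[(XX^\top)^2\big]-\sum_i\|X_{i\cdot}\|^4-\sum_j\|X_{\cdot j}\|^4+\sum_{i,j}X_{ij}^4.$$

The gradient of each of the four terms has Frobenius norm at most $4\|X\|^2\|X\|_F$. Let $\pi$ be the Frobenius projection onto the convex set $\{\|X\|\le R\}$. Then $q\circ\pi$ is Lipschitz with constant $16R^3\sqrt d\prec d^2$.

Let $\hat T$ be a sign matrix that maximizes

$$F(T)=\sum_{p\le m}q\big(\pi(T\odot Y^p)\big).$$

**Step 3: uniform concentration.** Define $\tilde F$ in the same way from the matrices $\tilde Y^p$. W.h.p., $F(T)=\tilde F(T)$ for all $T$ at once. For each fixed $T$, Lemma 4.1, (7) and Cauchy–Schwarz give

$$\mathbb E\tilde F(T)=m\sum_\square T^\square(aG^\square+b)+o(1),$$

with an error that is uniform in $T$.

As a function of all the underlying Gaussians, $\tilde F(T)$ has Lipschitz constant $\prec\sqrt m\,d^2$. By (F2) and a union bound over the $2^{d^2}$ sign matrices,

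$$\max_T\Big|F(T)-m\sum_\square T^\square(aG^\square+b)\Big|\prec\sqrt m\,d^3.$$

Since $F(\hat T)\ge F(S)$, it follows that

$$d^{-4}\sum_{\square:\ \hat T^\square\ne S^\square}|G^\square|\prec\frac1s+\frac{s}{d\sqrt m}.$$

The right side is $O(\log^{-C/2}n)$ under our hypotheses. A rectangle with no small entry has $|G^\square|\ge\log^{-4}n$. For large $C$, w.h.p. only $o(d^4)$ such rectangles are guessed wrongly.

**Step 4: from blocks to the whole matrix.** For each rectangle of the full matrix, choose a uniformly random block containing it, and use that block's guess $\hat T^\square$. If the rectangle is uniform, then the block is uniform and the rectangle is uniform within it.

At most a $4\eta$ fraction of all rectangles contain a small entry. The expected fraction of wrong guesses is therefore at most $4\eta+o(1)$. Anchoring and (2) complete the proof. ∎

### A.3 Proofs of Lemma 4.3 and Theorem 4.4

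*Proof of Lemma 4.3.* Take a $2l_i$-gon for the $i$th walk, and label its corners by the vertices visited. For each edge of $K_{n,n}$, pair up the sides that traverse it. Glue each pair so that equal labels meet. The result is a disjoint union of closed surfaces, and each vertex of these surfaces carries one label.

A connected component formed by the polygons $i\in I$ has $|I|$ faces and $\sum_{i\in I}l_i$ edges. Its Euler characteristic is at most 2, so it has at most $2+\sum_{i\in I}(l_i-1)$ vertices.

Because the family is linked, we can order the components so that each one after the first uses an edge of $K_{n,n}$ that an earlier one uses. Two of its labels are then not new. Summing over the components proves the lemma. ∎

*Proof of Theorem 4.4.* Put $W=S^\square$ and $\beta=\tau/\sigma$. Call the four vertices of $\square$ the *roots*.

**Step 1: reduction to a generating function.** Let $X_k=\beta S\odot L_k$ and $Z_k=S\odot\Xi_k$. Then $Z=(Z_k)_k$ is standard Gaussian and independent of $(S,X)$, and

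$$V_k=\big(|G|+\sigma(X_k+Z_k)\big)^{\odot2}.$$

So $f$ is a polynomial of degree at most $2D$ in $X+Z$. For matrices of formal variables $t=(t_1,\dots,t_M)$, define

$$\sum_\alpha r_\alpha t^\alpha=\frac{\mathbb E[We^{\langle t,X\rangle}]}{\mathbb Ee^{\langle t,X\rangle}}.$$

The inequality of Schramm and Wein (2022) is

$$\big(\mathbb E[fW]\big)^2\le\mathbb Ef^2\sum_{|\alpha|\le2D}\alpha!\,r_\alpha^2. \tag{8}$$

For completeness, let $U=\sum_{|\alpha|\le2D}r_\alpha\mathrm{He}_\alpha(Z)$, where $\mathrm{He}_\alpha$ are the monic Hermite polynomials. We have $\mathbb E[\mathrm{He}_\alpha(Z)e^{\langle t,Z\rangle}]=t^\alpha e^{\langle t,t\rangle/2}$. Hence $\mathbb E[Ue^{\langle t,X+Z\rangle}]$ and $\mathbb E[We^{\langle t,X+Z\rangle}]$ agree through degree $2D$. This gives $\mathbb E[fW]=\mathbb E[fU]$, and (8) follows from Cauchy–Schwarz.

For a matrix $T$ of small norm,

$$\log\mathbb Ee^{\langle T,L_k\rangle}=-\frac s2\log\det(I-TT^\top/s)=\sum_{l\ge1}\frac{\operatorname{tr}[(TT^\top)^l]}{2l\,s^{l-1}}.$$

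Take $T=\beta S\odot t_k$. The term $l=1$ does not depend on $S$, so it cancels from the ratio. Introduce a complex parameter $z$, and set

$$H_z=\sum_{k=1}^M\sum_{l\ge2}\frac{\beta^{2l}}{2l}\Big(\frac zs\Big)^{l-1}\operatorname{tr}\Big[\big((S\odot t_k)(S\odot t_k)^\top\big)^l\Big],$$

$$\sum_\alpha r_\alpha(z)t^\alpha=\frac{\mathbb E_S[We^{H_z}]}{\mathbb E_Se^{H_z}}. \tag{9}$$

Each $r_\alpha(z)$ is a polynomial in $z$, and $r_\alpha(1)=r_\alpha$.

**Step 2: order of vanishing.** Let $\mathcal V(\alpha)$ be the set of non-root vertices touched by the variables in $t^\alpha$. We claim that

$$z^{|\mathcal V(\alpha)|+1}\ \text{ divides }\ r_\alpha(z). \tag{10}$$

The ratio (9) equals $\sum_{q\ge0}\operatorname{cum}(W,H_z,\dots,H_z)/q!$, where the joint cumulant is taken over $S$ and has $q$ copies of $H_z$. The term $q=0$ is $\mathbb EW=0$.

Expand each trace as a sum over closed walks. A tuple of walks $w_1,\dots,w_q$, of lengths $2l_1,\dots,2l_q$, contributes a multiple of

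$$z^{\sum_i(l_i-1)}\operatorname{cum}(S^{w_0},S^{w_1},\dots,S^{w_q}).$$

Here $w_0$ is the walk around $\square$, and $S^w$ is the product of the signs along $w$.

If some edge is traversed an odd number of times by $w_0,\dots,w_q$, then negating its sign preserves the law of $S$ and negates the cumulant. The cumulant is then zero. It is also zero if the family is not linked, by independence.

In the remaining cases, Lemma 4.3 allows at most $3+\sum_{i\ge1}(l_i-1)$ vertices. Four of them are roots, which proves (10).

**Step 3: a bound on small vertex sets.** A monomial of degree at most $2D$ has $|\mathcal V(\alpha)|\le4D$. Fix a set $\mathcal V$ of at most $4D$ non-root vertices. Set to zero every variable whose edge has an endpoint outside $\mathcal V$ and the roots. At most $8D$ vertices remain.

For a homogeneous polynomial $g$ of degree $d$, let $[g]^2=\sum_\alpha\alpha!\,|g_\alpha|^2/d!$. Then $[g]$ is the Frobenius norm of the associated symmetric tensor. It satisfies $[gg']\le[g][g']$ and $[g]\le\sum_\alpha|g_\alpha|$. For a power series with homogeneous parts $g_d$, the norm

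$$\|g\|_\star=\sum_d(2D)^{d/2}[g_d]$$

is therefore submultiplicative.

The coefficients of a trace of degree $2l$ have absolute sum at most $(8D)^{2l}$. Different clients contribute disjoint sets of monomials. Summing over $k$ therefore multiplies this bound on $[\,\cdot\,]$ by only $\sqrt M$. For every $S$ and every $|z|\le1/\epsilon$, we obtain

$$\|H_z\|_\star\le\sqrt M\sum_{l\ge2}(|z|/s)^{l-1}(128\beta^2D^3)^l\le\tfrac13,$$

provided that the constant in the definition of $\epsilon$ is large enough.

It follows that $\|e^{H_z}-1\|_\star\le1/2$. Since $\mathbb EW=0$, the numerator of (9) has norm at most $1/2$. The inverse of the denominator has norm at most 2. Using $d!\le(2D)^d$ for $d\le2D$, we conclude that

$$\sum_{|\alpha|\le2D,\ \mathcal V(\alpha)=\mathcal V}\alpha!\,|r_\alpha(z)|^2\le1\qquad\text{for }|z|\le1/\epsilon. \tag{11}$$

**Step 4: summing over vertex sets.** By (10), we can divide the vector $(\sqrt{\alpha!}\,r_\alpha(z))_\alpha$ in (11) by $z^{|\mathcal V|+1}$ and apply the maximum principle. At $z=1$, the left side of (11) is then at most $\epsilon^{2|\mathcal V|+2}$. Summing over $\mathcal V$ gives

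$$\sum_{|\alpha|\le2D}\alpha!\,r_\alpha^2\le\epsilon^2(1+\epsilon^2)^{2n}\le\epsilon^2e^{2n\epsilon^2}.$$

Together with (8), this proves the theorem. ∎

### A.4 Proof of Theorem 5.1

**Lemma A.1 (Gram matrices).** Let $N$ have at most $n$ independent rows $N_i$, of dimension $n^{O(1)}$, whose coordinates are polynomials of bounded degree in Gaussians. Suppose that $\|\mathbb EN_iN_i^\top\|\le\lambda$ and $\mathbb E\|N_i\|^2\le\nu$. Then, for every fixed matrix $U$ with at most $n$ rows,

$$\|N\|^2\prec n\lambda+\nu,\qquad\|NU^\top\|\prec\sqrt{n\lambda}\,\|U\|,\qquad\|\operatorname{off}(NN^\top)\|\prec n\lambda+\sqrt{n\lambda\nu}.$$

*Proof.* By (F1), $\|N_i\|^2\prec\nu$. Truncating the rows at this level and applying (F3) gives the first bound.

The rows of $NU^\top$ have second-moment matrices of norm at most $\lambda\|U\|^2$ and trace at most $n\lambda\|U\|^2$. The first bound therefore implies the second.

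For the third, bisect the row indices recursively. This writes $\operatorname{off}(NN^\top)$ as a sum of $O(\log n)$ matrices, one for each level. The norm at a level is the maximum of $\|N_IN_{I'}^\top\|$ over its sibling sets $I,I'$. These sets are disjoint, so we may condition on $N_{I'}$. The first two bounds give $\|N_IN_{I'}^\top\|\prec\sqrt{n\lambda(n\lambda+\nu)}$. ∎

**Small drift rank.** Suppose that $s\le m^{1/3}$. By Lemma 4.1 and (F1), the statistic in line 2 of Algorithm 1 differs from $aG^\square$ by $\prec m^{-1/2}$. If $\square$ has no small entry, then $a|G^\square|\ge cm^{-1/3}\log^{-4}n$. For large $C$, all such rectangles are guessed correctly w.h.p., and (2) applies with $\delta=4\eta+o(1)$.

**Setup for the remaining cases.** Suppose that $s>m^{1/3}$, and put

$$\kappa=mn/s^2,\qquad\ell=\min(n,s,m,\kappa)\ge c\log^{C/3}n.$$

Fix $j\ne1$ and let $\zeta_i=G_{i1}G_{ij}$.

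For $h\ne h'$, the variables $P^p_{hh'}$ are independent over $p$ and have second moment $a$. By (F1) and the Paley–Zygmund inequality, each has square at least $a/2$ with probability bounded below. A Chernoff bound gives, w.h.p.,

$$\sum_{p\le m}(P^p_{hh'})^2\ge cm/s,\qquad\sum_{m<q\le2m}(P^q_{hh'})^2\ge cm/s. \tag{12}$$

From now on, expectations are conditional on $B$. Write $\Psi=U+N$ with $U=\mathbb E\Psi$. The rows of $N$ are independent and centered. In each case we find vectors $x_i$ and a scale $\theta$ such that, for all $i,i'$,

$$\|U_i-\zeta_ix_i\|^2\prec\theta/s,\qquad\theta\prec\langle x_i,x_{i'}\rangle\prec\theta. \tag{13}$$

We also show that $N$ satisfies the hypotheses of Lemma A.1 with

$$\lambda/\theta\prec1/\ell,\qquad\lambda\nu/(n\theta^2)\prec1/\ell. \tag{14}$$

#### Case 1: direct features ($s>n$)

Take $x_i=(P^p_{1j})_{p\le m}$ and $\theta=m/s$. Then (13) follows from (4), (5) and (12).

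The coordinates of $N_i$ are independent and have variance $\prec1$. Hence $\lambda\prec1$ and $\nu\prec m$. Since $s/m\le1/\kappa$ and $m/(n\theta^2)=1/\kappa$, (14) holds.

#### Case 2: lifted features ($s\le n$)

Fix a row $i$, and write $\phi_{ph}=y^p_1y^p_h$ and $\psi_{qh}=y^q_hy^q_j$. Bars denote means, and tildes denote centered variables. The two groups of clients are independent, so the coordinates of $U_i$ are $\bar\phi_{ph}\bar\psi_{qh}=\Gamma^p_{1h}\Gamma^q_{hj}$. Take

$$x_i=(G_{ih}^2P^p_{1h}P^q_{hj})_{p,q,h},\qquad\theta=m^2n/s^2=m\kappa.$$

By (4) and (5), each coordinate of $U_i-\zeta_ix_i$ has modulus $\prec s^{-3/2}$. Moreover,

$$\langle x_i,x_{i'}\rangle=\sum_hG_{ih}^2G_{i'h}^2\sum_p(P^p_{1h})^2\sum_q(P^q_{hj})^2.$$

Assumption 3.3, (5) and (12) now give (13). By (F1), we can take $\nu\prec m^2n$. It remains to show that we can take $\lambda\prec\kappa$, since (14) then follows.

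**Step 1: two matrix norms.** We claim that, for $p\ne q$,

$$\|\Gamma^p\|\prec n/s,\qquad\|\Gamma^p\odot\Gamma^q\|\prec1+n/s^2. \tag{15}$$

By (F2), $\|\Sigma_k\|\prec n/s$. Let $b_h$ and $b'_h$ be the rows of $B_k$ and $B_{k'}$, where $k\ne k'$. Up to a diagonal matrix of norm $\prec1$, the matrix $\Sigma_k\odot\Sigma_{k'}$ is $\tau^4$ times the Gram matrix of the independent vectors $b_h\otimes b'_h/s$. Over the randomness of $B$, these vectors have second-moment matrix $s^{-2}I$ and mean squared norm 1. Lemma A.1 gives $\|\Sigma_k\odot\Sigma_{k'}\|\prec1+n/s^2$.

Now rewrite (4) as

$$\Gamma^p=(4gg^\top+2\Sigma)\odot\Sigma+(4gg^\top+2\Sigma')\odot\Sigma'+\mu\mu^\top.$$

Schur's inequality states that $\|F\odot X\|\le\max_hF_{hh}\,\|X\|$ for positive semidefinite $F$. The two factors in parentheses are positive semidefinite with diagonal entries $\prec1$, and $\|\mu\|^2\prec n/s$. This proves the first bound in (15).

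It also bounds the terms of $\Gamma^p\odot\Gamma^q$ that contain no factor $\mu\mu^\top$. Each remaining term is $\prec s^{-1}\cdot n/s$, by Schur's inequality and (5). This proves (15).

**Step 2: the covariance of a row.** For a unit vector $w=(w_{pqh})$,

$$\langle w,N_i\rangle=\sum_{p,q,h}w_{pqh}\big(\tilde\phi_{ph}\tilde\psi_{qh}+\bar\phi_{ph}\tilde\psi_{qh}+\tilde\phi_{ph}\bar\psi_{qh}\big).$$

In the first of these three sums, terms with different pairs $(p,q)$ are orthogonal. Centering in $y^p$ and in $y^q$ is an orthogonal projection in $L^2$. By (F1) and (15), the second moment of this sum is at most

$$\sum_{p,q}\mathbb E\Big(y^p_1y^q_j\sum_hw_{pqh}y^p_hy^q_h\Big)^2\prec\max_{p,q}\|\Gamma^p\odot\Gamma^q\|\prec\kappa.$$

For the second sum, put $w'_{qh}=\sum_pw_{pqh}\bar\phi_{ph}$. Since $|\bar\phi_{ph}|\prec s^{-1/2}$, Cauchy–Schwarz gives $\|w'\|^2\prec m/s$. Terms with different $q$ are independent and centered. The second moment of this sum is therefore at most

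$$\sum_q\mathbb E\Big(y^q_j\sum_hw'_{qh}y^q_h\Big)^2\prec\frac ns\,\|w'\|^2\prec\kappa.$$

The third sum is symmetric to the second. Hence $\lambda\prec\kappa$.

#### Conclusion

Let $R_{ii'}=\langle x_i,x_{i'}\rangle$ and $J_{ii'}=\zeta_iR_{ii'}\zeta_{i'}$. By (13), $\|U\|^2\prec n\theta$ and $\|UU^\top-J\|\prec n\theta/\sqrt s$, and the diagonal entries of $UU^\top$ are $\prec\theta$. Lemma A.1 and (14) give

$$\frac{\|\operatorname{off}(\Psi\Psi^\top)-J\|}{n\theta}\prec\frac1n+\frac1{\sqrt s}+\sqrt{\frac\lambda\theta}+\frac\lambda\theta+\sqrt{\frac{\lambda\nu}{n\theta^2}}\prec\ell^{-1/2}. \tag{16}$$

Put $\rho=\min R_{ii'}/\max R_{ii'}$, so that $\rho\succ1$. The largest eigenvalue $\Lambda$ of $J$ satisfies $\Lambda\ge\|\zeta\|^2\min R_{ii'}\succ n\theta$.

On the indices with $\zeta_i\ne0$, conjugating $J$ by the signs of $\zeta$ gives a positive matrix. The other rows and columns of $J$ vanish. By Perron–Frobenius, a unit eigenvector for $\Lambda$ has the form $v_i=\zeta_i\xi_i$, where

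$$\xi_i=\Lambda^{-1}\sum_{i'}R_{ii'}\zeta_{i'}^2\xi_{i'}>0.$$

All ratios $\xi_i/\xi_{i'}$ are at least $\rho$, so $|v_i|\ge\rho|\zeta_i|/\|\zeta\|$.

On the same indices, $J/\Lambda$ is similar to the stochastic matrix with entries $R_{ii'}\zeta_{i'}^2\xi_{i'}/(\Lambda\xi_i)$. Every row of this matrix dominates $\rho$ times the probability vector proportional to $(\zeta_{i'}^2\xi_{i'})_{i'}$. By Doeblin's contraction bound, its other eigenvalues have modulus at most $1-\rho$. The spectral gap of $J$ is therefore $\succ n\theta$.

The Davis–Kahan theorem and (16) give $\min_\pm\|\hat v\pm v\|^2\prec1/\ell$. By Assumption 3.3, $|v_i|^2\succ1/n$ for all but $2\eta n$ indices. Among these indices, the number of sign errors is $\prec n/\ell$, which is $o(n)$ for large $C$.

Thus, w.h.p., every column $j\ne1$ has a sign $\varepsilon_j$ such that $\hat S_{ij}=\varepsilon_jS_{i1}S_{ij}$ for all but $(2\eta+o(1))n$ rows. Hence $\mathbb E\operatorname{ov}(\hat S)\to1$. ∎
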